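# Hamming Loss Bounds for Multilabel Classification with Group Testing: A One-Step Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ubaru and Mazumdar (2017) reduce sparse multilabel classification to binary classification with a $(k,e)$-disjunct matrix. Their main theorem bounds the Hamming loss caused by $t$ wrong classifiers: it is zero for $t\le\lfloor e/2\rfloor$ and at most $w(t-e/2)$ afterwards, where $w$ is the largest row weight. The printed statement needs two rounding corrections, and we show that both are necessary. We then obtain the corrected theorem, including its $\varepsilon$-tolerant version, from the $\ell_\infty$ and $\ell_1$ norms of a single vector. The proof uses no earlier result. It also gives the stronger bound $wt/(\lfloor e/2\rfloor+1)$, which is tight.

## 1. Introduction

In multilabel classification (MLC), an instance $x$ carries a label vector $y\in\{0,1\}^d$, and the task is to predict $y$ from $x$. Often $d$ is large while $y$ has at most $k\ll d$ ones. The MLGT method of Ubaru & Mazumdar (2017) trains one binary classifier for each row of a group testing matrix, and reconstructs $y$ with a threshold rule. Its main guarantee, their Theorem 2, bounds the number of wrong labels in terms of the number $t$ of wrong classifiers.

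Their proof is the only one we know for the whole range of $t$. It has two stages. The first invokes the known fact that the decoder corrects $\lfloor e/2\rfloor$ errors. The second adds the remaining errors and charges $w$ labels to each. The decoder and its correction radius appear in Cheraghchi (2010, Section III). A column-by-column proof of correctness, in a one-sided noise model, is given by Cheraghchi et al. (2011, Proposition 3). Later work on MLGT studies the expected label scores of data-dependent matrices when the classifiers are exact (Ubaru et al., 2020).

Output codes for multiclass problems have a different standard analysis. Each misclassified example accounts for many binary errors, so Markov's inequality bounds the number of such examples (Guruswami & Sahai, 1999; Allwein et al., 2000).

**Proposed Approach.** We apply that count to the labels of a single example. The column-by-column check shows that a label can be wrong only if its score moves by more than the decoding threshold. No score moves by more than $t$, and all scores together move by at most $wt$. These two facts give the two parts of the theorem.

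The earlier argument is already short, and both of our ingredients are classical. The simplification is that the second stage disappears. The check needed for exact correction now proves the whole theorem, with no division of the errors into corrected and uncorrected ones. For large $t$, the resulting bound is smaller by a factor approaching $\lfloor e/2\rfloor+1$.

The printed theorem is false as it stands, and needs two corrections:

- The decoder should accept scores $\le e/2$, as in Cheraghchi (2010), rather than $<e/2$. This matters only for even $e$.
- The bound should read $w(t-\lfloor e/2\rfloor)$. This matters only for odd $e$, where no decoder can guarantee the printed bound.

Our Theorem 2 covers both decoders. Proposition 2 shows that it implies the printed bound for every pair $(e,t)$ at which that bound is true. For completeness we also prove the other theorem of Ubaru and Mazumdar, on random matrices (Theorem 1). The proof of Theorem 2 is independent of these additions.

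## 2. Preliminaries

**Group testing.** Let $A$ be an $m\times d$ binary matrix, and let $A_l\subseteq[m]$ be the support of column $l$. For $S\subseteq[d]$, write $N(S)=\bigcup_{l\in S}A_l$. For $y\in\{0,1\}^d$, the vector $A\vee y$ is the indicator of $N(\operatorname{supp}y)$. We call $y$ *$k$-sparse* if it has at most $k$ ones. Hamming distance is denoted by $\Delta$, and $e\ge1$ is an integer.

**Definition 1 (Disjunctness).** *A vector $y$* masks *label $l$ if $y_l=0$ and $|A_l\setminus N(\operatorname{supp}y)|\le e$. The matrix $A$ is* $(k,e)$-disjunct *if no $k$-sparse vector masks any label.*

**Definition 2 (Tolerance).** *The matrix $A$ is* $(k,e)$-disjunct with tolerance $\varepsilon$ *if every $k$-sparse vector masks at most $\varepsilon k$ labels.*

Definition 1 is the usual one, and is the case $\varepsilon=0$ of Definition 2. Ubaru and Mazumdar describe tolerance informally, as allowing $\varepsilon k$ wrong labels. Definition 2 makes this a property of the matrix, in the manner of error-tolerant list-disjunctness (Cheraghchi, 2009; Ngo et al., 2011). A remark after Theorem 2 covers the reading in which tolerance is an assumption about the decoder.

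## 3. MLC via Group Testing

**Training.** Each training pair $(x,y)$ is replaced by $(x,z)$, where $z=A\vee y$. Classifier $j$ learns the bit $z_j$.

**Prediction.** On a test instance the classifiers output $\hat z\in\{0,1\}^m$, and $t=\Delta(z,\hat z)$ of them are wrong. The *score* of label $l$ under $u\in\{0,1\}^m$ is

$$s_l(u)=|A_l\setminus\operatorname{supp}u|=\sum_{j=1}^m A_{jl}(1-u_j).$$

**Decoder.** Fix an integer threshold $\tau$ with $0\le\tau\le e/2$. Output $\hat y_l=1$ exactly when $s_l(\hat z)\le\tau$.

The corrected decoder has $\tau=\lfloor e/2\rfloor$. Algorithm 2 of Ubaru and Mazumdar, as printed, has $\tau=\lceil e/2\rceil-1$.

## 4. Constructions

The first construction shows that $O(k\log d)$ rows suffice for any fixed positive tolerance. The second shows that the bound of Section 5 is tight.

### 4.1. Random Constructions

**Theorem 1.** *Let $2\le k\le d$, $0<\varepsilon<1$ and $m\ge192\,\varepsilon^{-1}k\ln(d+1)$. Let the entries of $A$ be independent, each equal to $1$ with probability $1/k$. With probability at least $1-1/d$, both of the following hold.*

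- *$A$ is $(k,\lfloor m/(16k)\rfloor)$-disjunct with tolerance $\varepsilon$.*
- *Any $k$-sparse $y,y'$ whose supports $T,T'$ satisfy $|T\cap T'|<(1-\varepsilon)|T|$ have*
$$\Delta(A\vee y,A\vee y')>\frac{\varepsilon m|T|}{16k}.$$

By the second part, every $k$-sparse vector consistent with $A\vee y$ contains at least a $1-\varepsilon$ fraction of $T$. For $|T|=k$, the case treated in the original proof, the separation exceeds $\varepsilon m/16$. This is the sense in which $\Omega(m)$ errors are detected. The parameter $e$ to be used in Theorem 2 is the smaller one in the first part. The condition $k\ge2$ is necessary, since $k=1$ gives the all-ones matrix. The proof is in the supplementary material.

### 4.2. Extremal Constructions

**Proposition 1 (Cyclic construction).** *Let $e,w\ge1$, $0\le\tau\le e/2$ and $t>\tau$ be integers, and put $k=\lfloor wt/(\tau+1)\rfloor$. For every $d>k$ there are a $(k,e)$-disjunct matrix with $d$ columns and largest row weight $w$, a $k$-sparse $y$, and a pattern of $t$ classifier errors such that*
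$$\Delta(y,\hat y)=\left\lfloor\frac{wt}{\tau+1}\right\rfloor.$$

*Proof.* Give each column $e+1$ private rows of weight one. This ensures disjunctness.

Put $q=\tau+1$, and add $t$ shared rows indexed by the residues modulo $t$. For $1\le l\le k$, place column $l$ in the shared rows $(l-1)q,\dots,lq-1$. These rows are distinct because $q\le t$. Since $(w-1)t<kq\le wt$, the largest row weight is exactly $w$.

Let $y$ be the indicator of $[k]$, and flip the outputs of all shared rows. Each of the $k$ true labels then has score $q>\tau$, and every other label has score $e+1>\tau$. Hence $\hat y=0$. □

## 5. Error Analysis

We now prove the main theorem.

**Theorem 2.** *Let $A$ be $(k,e)$-disjunct with tolerance $\varepsilon\ge0$, and let its rows have weight at most $w$. Let $y$ be $k$-sparse, suppose $t$ classifiers are wrong, and decode with an integer threshold $0\le\tau\le e/2$.*

- *If $t\le\tau$, then $\Delta(y,\hat y)\le\varepsilon k$.*
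- *If $t>\tau$, then*
$$\Delta(y,\hat y)\ \le\ \frac{wt}{\tau+1}+\varepsilon k\ \le\ w(t-\tau)+\varepsilon k.$$

*Proof.* The change in scores $v=s(\hat z)-s(z)=A^{\mathsf T}(z-\hat z)$ is a signed sum of $t$ rows of $A$. Thus $\|v\|_\infty\le t$ and $\|v\|_1\le wt$.

Set aside the at most $\varepsilon k$ masked labels, and let $B$ be the set of remaining labels that are decoded wrongly. The score of a label in $B$ has either risen from $0$ to at least $\tau+1$, or fallen from at least $e+1\ge2\tau+1$ to at most $\tau$. So $|v_l|\ge\tau+1$ on $B$. Hence $B$ is empty when $t\le\tau$, and in all cases
$$(\tau+1)|B|\le\|v\|_1\le wt.$$
The last inequality of the theorem holds because $(\tau+1)(t-\tau)-t=\tau(t-\tau-1)\ge0$. □

Taking $\tau=\lfloor e/2\rfloor$ gives every clause of the corrected theorem of Ubaru and Mazumdar. For a $(k,e)$-disjunct matrix, the loss is zero when $t\le\lfloor e/2\rfloor$. Otherwise it is at most $w(t-\lfloor e/2\rfloor)$, so the error per class is at most $\frac wd(t-\lfloor e/2\rfloor)$. Tolerance adds at most $\varepsilon k$ to the loss.

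**Remark.** One could instead define tolerance by assuming the first bullet of Theorem 2. The bound $w(t-\tau)+\varepsilon k$ then follows from the original authors' observation: repairing $t-\tau$ wrong outputs alters the scores of at most $w(t-\tau)$ labels, and leaves only $\tau$ wrong outputs.

The next result determines exactly where the uncorrected statement holds.

**Proposition 2 (The printed bound).** *Fix $e\ge1$ and $t\ge0$. Consider the claim that*
$$\Delta(y,\hat y)\le w\max\{t-e/2,\,0\}\tag{1}$$
*for all $k$, all $(k,e)$-disjunct matrices, all $k$-sparse $y$, and all patterns of $t$ errors, where $w$ is the largest row weight.*

- *For the printed decoder, the claim holds if and only if either $t<e/2$, or $e\ge3$ and $t\ge\lfloor e/2\rfloor+2$. In these cases it also holds for matrices with tolerance $\varepsilon$, after adding $\varepsilon k$ to the right side.*
- *If $e$ is odd and $t=(e+1)/2$, the claim fails for every decoder.*

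*Proof.* Put $q=\lceil e/2\rceil$, so that the printed decoder has $\tau=q-1$. If $t<e/2$, then $t\le\tau$ and Theorem 2 applies.

Otherwise $t\ge q$, and the claim holds exactly when $t/q\le t-e/2$. Sufficiency, with or without tolerance, follows from Theorem 2. Necessity follows from Proposition 1 with $w=q$.

The condition is equivalent to $t(q-1)\ge qe/2$, which never holds for $q=1$. For $q\ge2$, its least integer solution is $t=\lfloor e/2\rfloor+2$, because
$$\begin{aligned}
(q+1)(q-1)&<q^2\le(q+2)(q-1) &&\text{when } e=2q,\\
q(q-1)&<q^2-q/2\le(q+1)(q-1) &&\text{when } e=2q-1.
\end{aligned}$$

For the second part, stack $e+1$ copies of the identity matrix, so that $w=1$. Let $\hat z$ be the indicator of half the rows containing label $1$. This output arises with exactly $(e+1)/2$ errors both from $y=0$ and from $y=(1,0,\dots,0)$. Any decoded vector has loss at least $1$ against one of these, whereas (1) allows only $1/2$. □

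**Hamming Loss.** The bound $wt/(\tau+1)+\varepsilon k$ holds for every $t$ and is affine in $t$, so it can be averaged. Suppose the data distribution has $k$-sparse labels, and classifier $j$ has error probability $p_j$. Then
$$\mathbb E\,\Delta(y,\hat y)\le\frac{w}{\tau+1}\sum_{j=1}^m p_j+\varepsilon k.$$
No independence between the classifiers is required.

## Supplementary Material

### A. Random Constructions: Proof of Theorem 1

The method is a binomial tail estimate followed by a union bound, as in Ubaru & Mazumdar (2017), who adapt Mazumdar & Mohajer (2014). We apply it to the event that defines list-disjunct matrices, so that one estimate gives both parts. The only outside fact used is the Chernoff bound $\Pr(X\le\mu/2)\le\exp(-\mu/8)$ for a binomial variable $X$ with mean $\mu$ (Mitzenmacher & Upfal, 2005, Chapter 4).

*Proof.* We show that, with probability at least $1-1/d$, all disjoint $S,L\subseteq[d]$ with $|S|\le k$ and $\varepsilon|S|<|L|\le k$ satisfy
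$$|N(L)\setminus N(S)|>\frac{m|L|}{16k}.\tag{2}$$

Fix such a pair and put $\ell=|L|$. Each row independently belongs to $N(L)\setminus N(S)$ with probability
$$(1-1/k)^{|S|}\bigl(1-(1-1/k)^\ell\bigr)\ge\frac14\cdot\frac{\ell}{2k}.$$
Here we used $\frac14\le(1-1/k)^k\le\frac12$ and the concavity of $x\mapsto1-(1-1/k)^x$ on $[0,k]$. By the Chernoff bound, (2) fails with probability at most
$$\exp\bigl(-m\ell/(64k)\bigr)\le(d+1)^{-3\ell/\varepsilon}.$$
For each $\ell$ there are at most $d^\ell(d+1)^{\ell/\varepsilon}\le(d+1)^{2\ell/\varepsilon}$ pairs. The total failure probability is therefore at most $\sum_{\ell\ge1}(d+1)^{-\ell/\varepsilon}\le1/d$. Assume from now on that (2) holds for all these pairs.

For the first part, let $e=\lfloor m/(16k)\rfloor$. Suppose a $k$-sparse vector with support $S$ masks more than $\varepsilon k$ labels. Choose a set $L$ of $\lfloor\varepsilon k\rfloor+1\le k$ of them. Then $|N(L)\setminus N(S)|\le e|L|$, contradicting (2).

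For the second part, name the two supports $U$ and $S$ so that $|U|\ge|S|$, and put $L=U\setminus S$. Since $|U|\ge|T|$,
$$|L|=|U|-|T\cap T'|>|U|-(1-\varepsilon)|T|\ge\varepsilon|U|.$$
Thus (2) applies, and $|L|>\varepsilon|T|$. The vectors $A\vee y$ and $A\vee y'$ differ on every row of $N(L)\setminus N(S)$, which proves the claim. □
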